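# Tight Bounds for Linkage Discovery in the Presence of Weak Interactions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choi, Jung, and Moon proved that the hyperedge-candidate-based algorithm finds the linkage graph of a $k$-bounded function in $\mathcal O(n^{\hat q}\log n)$ evaluations, where the exponent $\hat q$ comes from the Kruskal–Katona theorem. Later algorithms are polynomially faster, but they assume that every absent interaction is exactly zero. We let the interactions to be found have strength at least $1$ and all others have strength at most $\gamma\le1/2$. Suppose that $k$ and $\gamma>0$ are constants and that there are $m=\Theta(n^a)$ maximal hyperedges, $0<a<k$. We prove that the randomized adaptive complexity is $\Theta(n^{\hat q}\log n)$ if $\hat q\le k-1$ and $\Theta(n^{\min\{\hat q,k\}})$ otherwise. If $\gamma$ varies with $n$, the complexity is $m+\gamma^2n^{\min\{\hat q,k\}}$ up to a logarithmic factor. For every individual graph, we give a lower bound proportional to $\gamma^2$ times its number of false hyperedge candidates. For constant $\gamma$ and $a<k-1$, the exponent of Choi, Jung, and Moon for random models is also optimal among algorithms that are correct on all inputs. The main tool is a lower bound for adaptive linear measurements of a vector with bounded random entries.**

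***Index Terms*—Black box scenario, linkage discovery, lower bounds, superset importance, Walsh analysis, weak interactions.**

## I. Introduction

### A. Linkage and Weak Interactions

Many evolutionary algorithms first learn which bits of a fitness function interact and then keep those bits together during search. A fitness function may have many faint interactions besides the few that matter, so practical methods measure the strength of an interaction rather than its mere existence [8]. The same is done in sensitivity analysis and in the interpretation of black box predictors [9], [10].

The complexity of linkage discovery is well understood when absent interactions vanish exactly. Choi, Jung, and Moon [1] analyzed the hyperedge-candidate-based algorithm (HCA) of Heckendorn and Wright [2] and left a polynomial gap between their lower and upper bounds. The gap was later closed in favor of the lower bound [3]–[5]. We show that, once weak interactions are allowed, it closes in favor of the upper bound.

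### B. Strong Linkage in the Black Box Scenario

Write $f:\{0,1\}^n\to\mathbb R$ in the Walsh basis as $f=\sum_{S\subseteq[n]}\hat f(S)\psi_S$, where $\psi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The function is *$k$-bounded* if $\hat f(S)=0$ whenever $|S|>k$. The *strength* of a nonempty set $H\subseteq[n]$ is

$$\sigma_f(H)=\Big(\sum_{S\supseteq H}\hat f(S)^2\Big)^{1/2}.$$

Its square is known as the superset importance of $H$ [9], [10]. The linkage graph of [1] consists of the sets of positive strength.

For $0\le\gamma\le1/2$, call $f$ *$\gamma$-separated* if every nonempty $H$ is either *strong*, meaning $\sigma_f(H)\ge1$, or *weak*, meaning $\sigma_f(H)\le\gamma$. The strong sets are the hyperedges of the *strong linkage graph* $G_f^*$. Up to scaling, the case $\gamma=0$ is the problem of [1].

An algorithm knows $n$, $k$, and $\gamma$, chooses strings adaptively, and receives exact values of $f$. Let $Q_\gamma(n,m,k)$ be the least number of evaluations with which a randomized algorithm finds $G_f^*$ with probability at least $2/3$, for every $\gamma$-separated $k$-bounded $f$ such that $G_f^*$ has at most $m$ maximal hyperedges.

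### C. Contributions: Arbitrary Case

As in [1], let $m=\Theta(n^{h+\alpha})$ for a fixed integer $h\ge0$ and a fixed $0\le\alpha<1$. Put

$$\hat q=\max\Big\{\frac{(h+\alpha)(h+2)}{h+1},\,h+1\Big\},\qquad q^*=\min\{\hat q,k\}.$$

The upper bound in [1, Theorem 2] is $\mathcal O(n^{\hat q}\log n)$.

**Theorem 1:** Suppose that $k\ge2$ is a constant and $0<h+\alpha<k$.

a) For every constant $0<\gamma\le1/2$,

$$Q_\gamma(n,m,k)=\begin{cases}\Theta(n^{\hat q}\log n),&\text{if }\hat q\le k-1,\\ \Theta(n^{q^*}),&\text{if }\hat q>k-1.\end{cases}$$

b) For every $\gamma=\gamma(n)\in(0,1/2]$, the value $Q_\gamma(n,m,k)$ is $\Omega(m+\gamma^2n^{q^*})$ and $\mathcal O((m+\gamma^2n^{q^*})\log n)$. If $\hat q\le k-1$ or $\gamma\le(\ln n)^{-3/2}$, it is $\Omega(m+\gamma^2n^{q^*}\log n)$.

For example, let $m=\Theta(n)$ and $k\ge3$. The exact problem has complexity $\Theta(n)$ [1], [5]. With any constant $\gamma>0$, however small, the complexity is $\Theta(n^2\log n)$, which is the cost of HCA. For $m=\Theta(n^{3/2})$ and $k\ge4$, it is $\Theta(n^{9/4}\log n)$.

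The next result concerns individual graphs. Let $G=([n],E)$ be *hereditary*, that is, closed under taking nonempty subsets of hyperedges. A nonempty set of order at most $k$ is a *candidate* if all its nonempty proper subsets are in $E$. It is a *false candidate* if it is not itself in $E$. Denote the number of false candidates by $N(G)$.

**Theorem 2:** There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1/2$, and let $G=([n],E)$ be hereditary with hyperedges of order at most $k$. Suppose that an algorithm decides whether $G_f^*=G$, with error probability at most $1/3$, for every $\gamma$-separated $k$-bounded $f$. Then it makes at least $c\gamma^2N(G)$ evaluations in expectation on some such $f$ with $G_f^*=G$. For constant $k$, this decision can be made with $\mathcal O(1+|E|+\gamma^2N(G))$ evaluations.

For constant $\gamma$, every algorithm therefore pays for the false candidates that HCA enumerates, even if it is handed the correct graph and only has to confirm it.

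### D. Contributions: Random Models

The three random models of [1] select a family $P$ of $k$-order subsets of $[n]$. The subsets are included independently with a common probability, or a fixed number of them is drawn uniformly without or with replacement. Let $\langle P\rangle$ be the hypergraph formed by the nonempty subsets of the members of $P$. The bound for these models in [1, Theorem 3] is $\mathcal O(n^{\tilde q}\log n)$, where $\tilde q=\max\{\alpha(h+2),h+1\}$. Below, "almost always" means with probability tending to one.

**Theorem 3:** Suppose that $k$ is a constant, $0<h+\alpha<k-1$, and $0<\gamma=\gamma(n)\le1/2$. Let $P$ come from one of the three models, with $\Theta(n^{h+\alpha})$ subsets selected in expectation. Consider any algorithm that finds $G_f^*$ with error probability at most $1/3$ for every $\gamma$-separated $k$-bounded $f$. Almost always, there is such an $f$ with $G_f^*=\langle P\rangle$ on which the expected number of evaluations is

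$$\Omega\big(\gamma^2(n^{h+1}\log n+n^{\alpha(h+2)})\big).$$

Conversely, there is such an algorithm that almost always uses $\mathcal O((n^{h+\alpha}+\gamma^2n^{\tilde q})\log n)$ expected evaluations on all these functions.

For constant $\gamma$, the exponent $\tilde q$ is thus optimal. The logarithmic factor is also necessary when $\alpha\le(h+1)/(h+2)$.

### E. Organization

Section II reviews earlier work and the results that we use. Sections III and IV prove the lower and upper bounds of Theorems 1 and 2. Section V treats the random models, Section VI concerns Walsh coefficients, and Section VII lists the remaining gaps. A second moment calculation is placed in the Appendix.

## II. Previous Works

### A. Algorithms for Linkage Discovery

The linkage test of [2], in the normalization of [1], is

$$\mathfrak L(f,H,x)=\sum_{A\subseteq H}(-1)^{|A|}f(x\oplus1_A)=2^{|H|}\sum_{S\supseteq H}\hat f(S)\psi_S(x).\tag{1}$$

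Its root mean square over a uniform $x$ is $2^{|H|}\sigma_f(H)$. HCA proceeds from low to high orders and applies $\mathcal O(\log n)$ such tests to each candidate. Its analysis rests on the following counts. Let $\lambda_1=1$ and $\lambda_j=\min\{j,(h+\alpha)j/(j-1)\}$ for $j\ge2$.

**Lemma 1** ([1, Section IV and Appendix]): Let $k$ be a constant.

a) A hereditary hypergraph with $\mathcal O(n^{h+\alpha})$ maximal hyperedges, each of order at most $k$, has $\mathcal O(n^{\lambda_j})$ candidates of order $j$.

b) For $P$ as in Theorem 3, $\langle P\rangle$ almost always has $\mathcal O(n^{\tilde q})$ candidates.

We have $\lambda_j=j$ for $j\le h+1$. For $j\ge h+2$, the value $\lambda_j=(h+\alpha)j/(j-1)$ decreases with $j$. Hence

$$\max_{i\le j}\lambda_i=\min\{j,\hat q\}.\tag{2}$$

For the exact problem with constant $k$, Choi, Jung, and Kim [3] reduced the cost to $\mathcal O(m\log n)$. Following work of Choi and Kim on graphs [4], Bshouty and Mazzawi [5] obtained $\mathcal O(m\log n/\log m)$, which matches the lower bound of [1]. Later results cover polynomials of growing degree [6] and continuous additive models [7]. These results assume that the set of interactions is exactly sparse. Hooker [9] proposed a level-by-level search, similar to HCA, that thresholds the superset importance.

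### B. Lower Bounds for Adaptive Search

Mannila and Toivonen [11] showed that all minimal nonmembers of a hereditary family must be examined if a query only asks whether one set is a member. Their argument does not apply to function evaluations, each of which involves all Walsh coefficients. Indeed, the algorithms of [3] and [5] can use far fewer evaluations than there are false candidates.

We reduce instead from the detection of a large entry in a vector of small entries. For a vector of length $N$ and a gap of factor $\kappa$, the communication version requires $\Omega(N/\kappa^2)$ bits [12]. A bound on bits does not directly give the same bound on real-valued evaluations. Lower bounds for adaptive real measurements are known under Gaussian noise [13]–[15]. However, $N$ Gaussian entries must be scaled down by about $\sqrt{\log N}$ to stay below a threshold, which would lose a logarithmic factor in Theorem 2. Lemma 3 below works with bounded entries and avoids this loss.

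Our additional factor $\log m$ comes from comparing supports that differ in one element. This idea appears in noisy decision trees [16] and adaptive support recovery [14]. We also use the following result of Cohen *et al.*

**Proposition 1** ([17, Lemma 1]): Let $A$ be a real matrix with at most $t$ rows, and let $\tau>0$. There is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $t/\tau$ of them different from $1$, such that the orthogonal projector $\Pi$ onto the row space of $AW$ satisfies $\Pi_{ii}\le\tau$ for all $i$.

## III. Lower Bounds for Linkage Discovery

### A. Hiding a Large Entry Among Bounded Entries

We first show that, under few measurements, most coordinate vectors $e_i$ are indistinguishable from short, flat vectors.

**Lemma 2:** Let $A$ have at most $t$ rows, and let $\tau>0$. For all but at most $t/\tau$ column indices $i$, there is a vector $u$ such that

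$$Au=Ae_i,\qquad\|u\|_2^2\le\tau,\qquad\|u\|_\infty\le\tau.$$

*Proof:* Take $W$ and $\Pi$ from Proposition 1. For $i$ with $W_{ii}=1$, put $u=W\Pi e_i$. Then $Au=AW\Pi e_i=AWe_i=Ae_i$. Moreover, $\|u\|_2^2\le\Pi_{ii}\le\tau$ and $|u_l|\le|\Pi_{li}|\le\sqrt{\Pi_{ll}\Pi_{ii}}\le\tau$. □

A *measurement algorithm* has an input $z\in\mathbb R^N$. In each step, it chooses a vector as a measurable function of its coins and the earlier answers, and learns the inner product of that vector with $z$. Finally, it accepts or rejects. Define the probability density

$$\rho(a)=\tfrac{315}{256}(1-a^2)^4\ \text{ for }|a|\le1,\qquad\rho(a)=0\ \text{ otherwise}.$$

**Lemma 3:** Let $\xi\in[-1,1]^N$ have independent coordinates with density $\rho$. Let $(i,s)$ be uniform on $[N]\times\{-1,1\}$ and independent of $\xi$. Suppose that $\kappa\ge1$ and $0<t\le N\kappa^{-4/3}/64$. If an algorithm making at most $t$ measurements accepts $\xi$ with probability $p$ and accepts $\xi+s\kappa e_i$ with probability $p'$, then

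$$p'\ge\frac14\Big(p-\frac14\Big)\exp\Big(-\frac{2^{11}\kappa^2t}{N}\Big).$$

*Proof:* The inequality is linear in $(p,p')$, so we may fix the coins. If $t<1$, then $p'=p$ and there is nothing to prove. Otherwise, by orthogonalizing and padding the measurements, we may assume that there are exactly $\lfloor t\rfloor$ of them and that they are orthonormal.

A sequence of answers $y\in\mathbb R^{\lfloor t\rfloor}$ determines the matrix $A_y$ of measurement vectors. The inputs that produce $y$ form the affine space $F_y=\{z:A_yz=y\}$. Apply Fubini's theorem once for each measurement. This shows that, if the input has density $g$, then $y$ has density $\int_{F_y}g$, where the integral is with respect to Lebesgue measure on $F_y$. With $R(z)=\prod_l\rho(z_l)$, the densities of $y$ for the inputs $\xi$ and $\xi+s\kappa e_i$ are therefore

$$\phi(y)=\int_{F_y}R(z)\,dz,\qquad\phi_{i,s}(y)=\int_{F_y}R(z-s\kappa e_i)\,dz.$$

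We compare them for a fixed $y$. All conditional expectations below refer to the input $\xi$.

Let $\delta_l=1-|\xi_l|$ and $w_l(y)=\mathrm E[\delta_l^{-4}\mid y]$. We have

$$\mathrm E[\delta_l^{-4}]=\tfrac{315}{128}\int_0^1(1+a)^4\,da<16.$$

Call $y$ *regular* if $\phi(y)>0$ and $\sum_lw_l(y)\le64N$. By Markov's inequality, $y$ is regular with probability at least $3/4$.

Fix a regular $y$. The set $J=\{l:w_l(y)\le256\}$ has at least $3N/4$ elements. Apply Lemma 2 with $\tau=4t/N$ to the columns of $A_y$ indexed by $J$, and multiply the resulting vectors by $\kappa$. For at least $N/2$ indices $i$, we obtain a vector $v$ supported on $J$ with

$$A_yv=\kappa A_ye_i,\qquad\sum_lv_l^2\le\kappa^2\tau,\qquad\sum_lv_l^4\le\kappa^4\tau^3\le2^{-12}.$$

Fix such $i$ and $v$. Translation by $\kappa e_i-v$ preserves $F_y$, so

$$\phi_{i,s}(y)=\int_{F_y}R(z-sv)\,dz.\tag{3}$$

For $l\in J$, we have $\mathrm E[\delta_l^{-4}\mid y]\le256$ and hence $\mathrm E[\delta_l^{-2}\mid y]\le16$. Two applications of Markov's inequality show that, with conditional probability at least $1/2$,

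$$\sum_l(v_l/\delta_l)^4\le\frac14\quad\text{and}\quad\sum_l(v_l/\delta_l)^2\le64\kappa^2\tau.\tag{4}$$

Under (4), each $(v_l/\delta_l)^2$ is at most $1/2$. Using $1-a\ge e^{-2a}$ on $[0,1/2]$, we get

$$\frac{\rho(\xi_l+v_l)\rho(\xi_l-v_l)}{\rho(\xi_l)^2}=\Big(1-\frac{v_l^2}{(1-\xi_l)^2}\Big)^4\Big(1-\frac{v_l^2}{(1+\xi_l)^2}\Big)^4\ge e^{-16v_l^2/\delta_l^2}.$$

Multiplying over $l$ gives

$$\frac{R(\xi+v)+R(\xi-v)}2\ge\sqrt{R(\xi+v)R(\xi-v)}\ge e^{-512\kappa^2\tau}R(\xi).$$

Integrate over the part of $F_y$ on which (4) holds. By (3),

$$\frac{\phi_{i,1}(y)+\phi_{i,-1}(y)}2\ge\frac12e^{-512\kappa^2\tau}\phi(y).$$

This holds for at least half of the indices $i$, so the average of $\phi_{i,s}(y)$ over $(i,s)$ is at least $\frac14e^{-512\kappa^2\tau}\phi(y)$. The regular accepting sequences $y$ have probability at least $p-1/4$ under $\phi$. Integrating over them proves the lemma. □

### B. A Bound for Every Graph

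*Proof of the lower bound in Theorem 2:* Let $\mathcal N$ be the family of false candidates, and assume that $N=|\mathcal N|\ge1$. For $z\in\mathbb R^{\mathcal N}$, define

$$f_z=\sum_{H\in E}\psi_H+\gamma\sum_{H\in\mathcal N}z_H\psi_H.$$

An evaluation of $f_z$ is a measurement of $z$ plus a known constant.

Every $H\in E$ is strong. A nonempty set $H\notin E$ is not properly contained in any member of $E\cup\mathcal N$. Its strength is thus $\gamma|z_H|$ if $H\in\mathcal N$, and zero otherwise. Put $\kappa=2/\gamma$. For both $z=\xi$ and $z=\xi\pm\kappa e_H$, the function $f_z$ is $\gamma$-separated. Its strong linkage graph is $G$ in the first case and has the additional hyperedge $H$ in the second.

Let $c_0$ be an absolute constant such that the majority of $c_0$ runs errs with probability at most $1/100$. Put $t=2^{-11}N/\kappa^2=2^{-13}\gamma^2N$. Suppose that the algorithm has expected cost at most $t/(4c_0)$ on each $f_\xi$. Run the majority procedure, and reject if it would exceed $t$ evaluations. In the notation of Lemma 3, $p\ge99/100-1/4>1/2$ and $p'\le1/100$. The lemma gives $p'\ge1/(16e)>1/100$, a contradiction. □

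### C. The Logarithmic Factor

An algorithm that finds all $M$ hyperedges must miss a typical one with probability $\mathcal O(1/M)$. We now combine this requirement with the exponential estimate of Lemma 3.

Fix $1\le j\le k\le r\le n$, an integer $M\ge2$, and $0<\theta\le1$. Let $P$ be a family of $M$ $k$-order subsets of $[r]$. A set is *covered* if it is contained in a member of $P$. Let $\mathcal B(P)\supseteq P$ consist of the $k$-order subsets of $[r]$ all of whose $(j-1)$-order subsets are covered. Call $P$ *rich* if $|\mathcal B(P)\setminus P|\ge\theta r^k$.

Let $\mu_P$ be the distribution of

$$f=2\sum_{S\in P}s_S\psi_S+\beta\sum_{S\in\mathcal B(P)}\xi_S\psi_S,\qquad\beta=\gamma r^{-(k-j)/2}.\tag{5}$$

Here the $s_S$ are uniform signs, the $\xi_S$ have density $\rho$, and all of them are independent.

Every function (5) is $\gamma$-separated and has $G_f^*=\langle P\rangle$, as the following three cases show.

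- A nonempty covered set has strength at least $2-\beta>1$.
- An uncovered set of order less than $j$ lies in no member of $\mathcal B(P)$, so its strength is zero.
- An uncovered set of order at least $j$ lies in at most $r^{k-j}$ members of $\mathcal B(P)$. Its squared strength is at most $r^{k-j}\beta^2=\gamma^2$.

Say that an algorithm *solves* $P$ if it outputs $\langle P\rangle$ with probability at least $1/2$ when $f\sim\mu_P$.

**Lemma 4:** Suppose that an algorithm always makes at most

$$t=2^{-14}\theta r^j\min\{\gamma^2\ln M,\ \gamma^{4/3}r^{(k-j)/3}\}\tag{6}$$

evaluations. Among all families $P$ of size $M$, the fraction that are both rich and solved is at most $16/(\theta\sqrt M)$.

*Proof:* Fix a rich solved $P$, and let $N=|\mathcal B(P)\setminus P|$. Regard $(\xi_S)_{S\in\mathcal B(P)\setminus P}$ as the input of a measurement algorithm and the other variables in (5) as coins. Accept when the output is $\langle P\rangle$.

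Adding a set $S\in\mathcal B(P)\setminus P$ to $P$ covers no new $(j-1)$-order set, so $\mathcal B(P\cup\{S\})=\mathcal B(P)$. With $\kappa=2/\beta$, adding $\pm\kappa e_S$ with a uniform sign to the input therefore turns $\mu_P$ into exactly $\mu_{P\cup\{S\}}$.

Since $N\ge\theta r^k$, (6) gives

$$\frac{N\kappa^{-4/3}}{64}\ge2^{-8}\theta\gamma^{4/3}r^{j+(k-j)/3}\ge t,\qquad\frac{2^{11}\kappa^2t}{N}\le\frac{\ln M}2.$$

Lemma 3 applies and yields

$$\sum_{S\in\mathcal B(P)\setminus P}\ \Pr_{f\sim\mu_{P\cup\{S\}}}[\text{the output is }\langle P\rangle]\ge\frac{\theta r^k}{16\sqrt M}.\tag{7}$$

Sum (7) over all rich solved $P$, and group the terms by $P'=P\cup\{S\}$. For a fixed $P'$, the outputs $\langle P'\setminus\{S\}\rangle$ are distinct, so their probabilities sum to at most one. With $U=\binom rk$, the total is at most $\binom U{M+1}\le\binom UM r^k/M$. Dividing by the right side of (7) proves the lemma. □

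Rich families are supplied by the next lemma, which is proved in the Appendix.

**Lemma 5:** Let $1\le d<d'\le k$ be constants and $r\to\infty$. Let $P$ be a uniformly random family of $M$ $k$-order subsets of $[r]$. Let $X$ count the $d'$-order subsets of $[r]$ all of whose $d$-order subsets are covered.

a) If $M=\Omega(r^d)$, then almost always $X=\Omega(r^{d'})$.

b) If $d'=d+1$ and $M=\Theta(r^{d-1+\alpha})$ for a constant $0<\alpha<1$, then almost always $X=\Omega(r^{\alpha(d+1)})$.

*Proof of the lower bounds in Theorem 1:* Fix $j\le k$ and put $M=m$. Take $r=n$ if $j=1$, and $r=\min\{n,\lfloor m^{1/(j-1)}\rfloor\}$ otherwise. Then

$$r=n^{\Omega(1)},\qquad r^j=\Theta(n^{\lambda_j}),\qquad r^{j-1}\le m=o(r^k).$$

For a suitable constant $\theta>0$, a random $P$ is almost always rich. This is immediate for $j=1$, and follows for $j\ge2$ from Lemma 5 a) with $d=j-1$ and $d'=k$. By Lemma 4, an algorithm with budget (6) fails to solve some $P$ when $n$ is large. For $j<k$ and large $n$, the minimum in (6) is its first term. Hence

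$$Q_\gamma=\Omega(\gamma^2n^{\lambda_j}\log n)\ \text{ for }j<k,\qquad Q_\gamma=\Omega\big(\min\{\gamma^2\ln n,\gamma^{4/3}\}\,n^{\lambda_k}\big).$$

If $\hat q\le k-1$, then (2) gives $\lambda_j=\hat q$ for some $j<k$, and we use the first bound. Otherwise $\lambda_k=q^*$, and we use the second. The minimum in it is at least $\gamma^2$, and it equals $\gamma^2\ln n$ when $\gamma\le(\ln n)^{-3/2}$.

The term $\Omega(m)$ comes from the counting argument of [1, Section III]. The functions $2^k\sum_{S\in P}\prod_{i\in S}x_i$, for families $P$ of $m$ $k$-order subsets of $[n]$, are $0$-separated. They have $n^{\Omega(m)}$ different graphs, and each evaluation has at most $m+1$ possible answers. Thus $Q_\gamma=\Omega(m\log n/\log m)=\Omega(m)$. □

## IV. Upper Bounds for Linkage Discovery

We modify HCA so that it tests about $\gamma^{-2}$ candidates at once. Perturbing groups of bits was suggested in [1] and used for the exact problem in [3]. In this section, $k$ is a constant and

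$$b=\lfloor1/(4\gamma^2)\rfloor\ge1/(8\gamma^2).$$

**Lemma 6:** Let $f$ be $\gamma$-separated and $k$-bounded. Let $T$ and $B$ be disjoint subsets of $[n]$ with $|T|<k$ and $|B|\le b$. With $\mathcal O(1)$ evaluations and error probability at most $1/10$, one can decide whether $T\cup\{v\}$ is strong for some $v\in B$.

*Proof:* Let $I$ be the sum of $\hat f(S)^2$ over the sets $S\supseteq T$ that meet $B$. If some $T\cup\{v\}$ is strong, then $I\ge1$. Otherwise $I\le b\gamma^2\le1/4$.

Choose $x$ uniformly, and obtain $x'$ by resampling the bits in $B$. Put $Y=\mathfrak L(f,T,x)-\mathfrak L(f,T,x')$. By (1), $\mathrm E[Y^2]=2\cdot4^{|T|}I$. Since $Y$ is a polynomial of degree at most $k$ in independent uniform signs, Bonami's inequality [18, Ch. 9] gives $\mathrm E[Y^4]\le9^k\mathrm E[Y^2]^2$.

By Chebyshev's inequality, the mean of $40\cdot9^k$ samples of $Y^2/(2\cdot4^{|T|})$ lies in $[I/2,3I/2]$ with probability at least $9/10$. It suffices to compare this mean with $7/16$. □

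Given $T$ and an ordered group $B$, a *search* returns the first $v\in B$ for which $T\cup\{v\}$ is strong, or reports that there is none. There are $|B|+1$ possible outcomes. Applying Lemma 6 to a prefix of $B$ compares the correct outcome with a given position. The noisy binary search of Feige *et al.* [16] then uses $\mathcal O(\log n)$ evaluations and errs with probability at most $n^{-3k}$.

We recall their argument, since our tests have unequal error probabilities. Form a balanced binary tree of intervals of outcomes, and attach to each leaf an infinite path of copies of it. At each node, use two tests to check whether the correct outcome lies in the current interval. If it does not, move to the parent. If it does, move to a child, using a third test when there is a choice. Whatever the past, a step moves toward the far end of the correct path with probability at least $7/10$. By the Chernoff bound, after $\mathcal O(\log n)$ steps the walk is on that path except with probability $n^{-3k}$.

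The algorithm performs the following steps for $j=1,\dots,k$.

1. List the $j$-order candidates from the hyperedges found so far. Write each as $T\cup\{v\}$, where $v$ is its largest element.
2. For each $T$, divide the corresponding bits $v$ into groups of size $b$, allowing one smaller group.
3. Search each group. Whenever a bit $v$ is returned, record $T\cup\{v\}$, delete $v$ from the group, and search again.

There is one exception. If $j=k$ and $\gamma^2\ln n\ge1$, each candidate $H$ is decided by a single linkage test, using $|\mathfrak L(f,H,x)|=2^k\sigma_f(H)$.

**Lemma 7:** Let $f$ be $\gamma$-separated and $k$-bounded, and suppose that $G_f^*=([n],E)$ has $C_j$ candidates of order $j$. With probability at least $1-2n^{-2k}$, the algorithm finds $G_f^*$ in

$$\mathcal O\Big((1+|E|)\log n+\gamma^2\log n\sum_{j<k}C_j+\min\{1,\gamma^2\log n\}\,C_k\Big)$$

evaluations. The same bound holds for the expected number of evaluations.

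*Proof:* There are at most $n^k$ nonempty sets of order at most $k$, so every run makes at most $2n^k$ searches. All searches are therefore correct with probability at least $1-2n^{-2k}$. In that event, induction on $j$ shows that the output is correct.

Let $E_j$ be the set of $j$-order hyperedges, with $E_0=\{\emptyset\}$. In a run without errors, order $j$ involves at most $|E_{j-1}|+8\gamma^2C_j$ groups. There is one search for each group and one more for each hyperedge found. Together with the exceptional rule, this gives the stated bound. A run with errors costs $\mathcal O(n^k\log n)$, so such runs add $\mathcal O(1)$ to the expectation. □

*Proof of the upper bounds in Theorem 1:* We have $|E|\le2^km$. By Lemma 1 a), Lemma 7, and (2), we may stop the algorithm after

$$\mathcal O\big(m\log n+\gamma^2n^{\min\{\hat q,k-1\}}\log n+\min\{1,\gamma^2\log n\}\,n^{q^*}\big)$$

evaluations. This proves b). Since $h+\alpha<q^*$, we have $m\log n=o(n^{q^*})$. If $\hat q>k-1$, we also have $n^{k-1}\log n=o(n^{q^*})$. This proves a). □

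*Proof of the upper bound in Theorem 2:* The equality $G_f^*=G$ holds exactly when all members of $E$ are strong and all false candidates of $G$ are weak. Group the false candidates as in steps 1 and 2. This gives $K=\mathcal O(1+|E|+\gamma^2N(G))$ conditions, each testable by Lemma 6.

Test each condition repeatedly until its favorable answers outnumber its unfavorable ones. Accept if all conditions finish within $10K$ tests in total, and reject otherwise. By the gambler's ruin estimate, a violated condition ever finishes with probability at most $1/9$. A true condition finishes after at most $5/4$ tests in expectation. If all conditions are true, the budget is thus exceeded with probability at most $1/8$. □

## V. Behaviors on Random Models

*Proof of Theorem 3:* In each model, $P$ is uniform conditional on its number $M$ of distinct members. Almost always $M=\Theta(n^{h+\alpha})$. For independent inclusion, this follows from Chebyshev's inequality. For drawing with replacement, the expected number of repetitions is $\mathcal O(n^{2(h+\alpha)-k})=o(n^{h+\alpha})$. The estimates below are uniform over this range of $M$, so we fix $M$.

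Use the construction (5) with $r=n$ and $j=h+1<k$. Since $M=\Omega(n^h)$ and $M=o(n^k)$, the family $P$ is almost always rich for a constant $\theta>0$. This follows from Lemma 5 a) if $h\ge1$ and is immediate if $h=0$. The budget (6) is $t=\Theta(\gamma^2n^{h+1}\log n)$.

Stop the given algorithm when it would exceed $t$ evaluations. If its expected cost is at most $t/6$ on every function (5) belonging to $P$, then the stopped algorithm solves $P$. By Lemma 4, almost always it does not. This gives the first term of the lower bound.

The second term matters only when $\alpha(h+2)>h+1$. In this case, apply Lemma 5 b) with $d=h+1$. Almost always, $\langle P\rangle$ has $\Omega(n^{\alpha(h+2)})$ candidates of order $h+2\le k$. At most $2^kM=o(n^{h+1})$ of them are hyperedges. Hence $N(\langle P\rangle)=\Omega(n^{\alpha(h+2)})$, and Theorem 2 gives the second term.

The upper bound follows from Lemma 1 b) and Lemma 7. □

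## VI. Remarks on Finding Walsh Coefficients

In every hard instance of Section III, each Walsh coefficient has absolute value at least $1$ or at most $1/2$. The strong linkage graph is generated by the sets with coefficients of the first kind. An algorithm that approximates all Walsh coefficients within additive error $1/5$ therefore finds the graph on these instances, and our lower bounds apply to it as well.

The masking coefficients can be very small. For $m=\Theta(n)$ and $k\ge3$, the functions (5) with $j=2$ have $m$ coefficients of absolute value close to $2$, and all other coefficients are $\mathcal O(n^{-(k-2)/2})$. For constant $\gamma$, locating the large coefficients still requires $\Omega(n^2\log n)$ evaluations.

Apart from the term $\Omega(m)$, the lower bounds use only the linearity of an evaluation. They remain valid if the algorithm may ask for arbitrary linear functionals of $f$, such as exact schema averages or individual Walsh coefficients.

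## VII. Discussion and Future Work

In the exact problem, the exponents of [1] describe the cost of one algorithm. With weak interactions of constant strength, they describe the problem itself, in the ranges covered by Theorems 1 and 3. When $\hat q\le k-1$, weak strength $\gamma$ permits a saving of exactly $\Theta(\gamma^{-2})$ over the bound of [1], as long as $\gamma^2n^{\hat q}\ge m$.

Three gaps remain, each of at most a factor $\mathcal O(\log n)$.

1. The additive term in Theorem 1 b) lies between $m$ and $m\log n$.
2. For $\hat q>k-1$, we have not determined the exact order when $(\ln n)^{-3/2}<\gamma=o(1)$.
3. On the random models, we do not know whether the logarithmic factor is needed when $\alpha>(h+1)/(h+2)$.

It would also be interesting to measure strength by the maximum of $2^{-|H|}|\mathfrak L(f,H,x)|$ over $x$. The lower bound of Theorem 2 holds unchanged for that measure, because the tests on nonhyperedges have constant absolute value in its construction. Our upper bounds do not carry over directly, since a random string may miss the maximum.

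## Appendix

*Proof of Lemma 5:* Draw independent uniform $k$-order subsets of $[r]$, and let $P$ consist of the first $M$ distinct ones. Let $Z$ be an independent Poisson variable with mean $M/2$. From each of the first $Z$ draws, select a uniform $d$-order subset, and let $D$ be the family of selected sets. By Poisson splitting, each $d$-order set belongs to $D$ independently with probability

$$p=1-\exp\Big(-\frac{M}{2\binom rd}\Big).$$

Since $M\to\infty$, almost always $Z\le M$. In that event, every member of $D$ is covered by $P$.

Let $Y$ count the $d'$-order sets all of whose $d$-order subsets are in $D$. Then almost always $X\ge Y$, and $\mathrm E[Y]=\binom r{d'}p^{\binom{d'}d}$.

Two $d'$-order sets that share fewer than $d$ elements contribute independently to $Y$. For $i\ge d$, there are $\mathcal O(r^{2d'-i})$ pairs sharing $i$ elements, and both sets of such a pair are counted with probability $p^{2\binom{d'}d-\binom id}$. Therefore

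$$\frac{\mathrm{Var}[Y]}{\mathrm E[Y]^2}=\mathcal O\Big(\sum_{i=d}^{d'}r^{-i}p^{-\binom id}\Big).\tag{8}$$

In case a), $p=\Omega(1)$. Thus $\mathrm E[Y]=\Omega(r^{d'})$ and (8) tends to zero. In case b), $p=\Theta(r^{\alpha-1})$. Thus $\mathrm E[Y]=\Theta(r^{\alpha(d+1)})$, and (8) is $\mathcal O(r^{-(d-1+\alpha)}+r^{-\alpha(d+1)})=o(1)$. In both cases, Chebyshev's inequality shows that almost always $Y\ge\mathrm E[Y]/2$. □
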